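# A Sharp Refinement Threshold for an Adaptive Gradient Algorithm on Convex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient algorithm of Klessig and Polak halves its mesh, and multiplies a tolerance by a factor $\alpha\in(0,1)$, whenever a step fails to lower the cost by that tolerance. Its convergence theorem allows every $\alpha$, but concerns only accumulation points. We study the whole sequence of controls for solvable problems with linear dynamics and convex costs, under Lipschitz conditions on the data and their gradients. If $\alpha>1/4$ and the initial mesh is fine enough, the controls converge weakly to a solution. If $\alpha\le 1/4$, their norms tend to infinity on one scalar linear-quadratic problem with a unique solution, for every initial mesh and every explicit Runge-Kutta formula. Weak convergence cannot be improved to strong convergence, even for $C^\infty$ data and uniformly bounded iterates. The threshold reflects a necessary and sufficient condition for the algorithm in Hilbert space.

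## 1. Introduction.

An algorithm that refines its own discretization must decide how long to work on each mesh. To see what depends on this decision, consider the problem

$$1.1\qquad \min\ \phi(u)=g(x(1))+\int_0^1 L(x(t),u(t),t)\,dt$$

subject to

$$1.2\qquad \dot x=A(t)x+B(t)u,\qquad x(0)=x_0,\qquad u\in L_2^m[0,1].$$

Klessig and Polak [9] take Armijo gradient steps among step functions of mesh size $2^{-j}$. When the computed cost falls by less than a tolerance $\varepsilon_j$, they pass to level $j+1$ and set $\varepsilon_{j+1}=\alpha\varepsilon_j$. For any $\alpha\in(0,1)$, they prove that the regulated $L_2$ accumulation points of a uniformly bounded run are stationary. This leaves open whether a run is bounded, whether it has accumulation points, and whether it converges.

We answer these questions for convex problems that have a solution and satisfy the Lipschitz conditions (4.1).

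* If $\alpha>1/4$, every bounded run converges weakly to a solution, and the run is bounded when the initial mesh is fine enough (theorem (4.6)).
* If $\alpha\le1/4$, then $\|u_i\|\to\infty$ on one fixed linear-quadratic problem, whatever the initial mesh and the order of integration (theorem (4.7)). For $\alpha<1/4$, runs can be unbounded even when the cost and its gradient on each mesh are exact (proposition (4.13)).
* For $\alpha>1/4$, a uniformly bounded run on a $C^\infty$ problem can have no $L_2$ accumulation point (theorem (4.14)). Thus the theorem of [9] can be vacuous on a solvable convex problem.

More generally, suppose that values and gradients at level $j$ have errors of order $\gamma_j$, with $\gamma_j$ nonincreasing. We show that bounded runs converge weakly on all solvable convex problems with Lipschitz gradient in Hilbert space if and only if

$$1.3\qquad \sum_j \gamma_j^2/\varepsilon_j<\infty .$$

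The general convergence theorems for later algorithms of this kind [12], [13] also concern accumulation points. The error estimates of [7] require coercivity, which we do not assume. Related work treats multilevel iterations for ill-posed equations [14] and the cost of reaching a given objective value with expensive gradients [11].

For convex problems, convergence of the whole sequence is usually proved by the quasi-Fejér method [2], [3], which we also use. That method needs errors which are summable over the *iterations*, whereas here the algorithm itself chooses how many iterations to spend at each level. The obvious bound of $O(1/\varepsilon_j)$ iterations leads to $\sum\gamma_j/\varepsilon_j<\infty$, that is, to $\alpha>1/2$. Condition (1.3) is the exact replacement.

Our examples draw on several known ideas. A constant relative error can make the proximal point method diverge on a convex function [4]. Quadratics with widely spread eigenvalues have long gradient paths [6]. Least-squares solutions on nested subspaces can be unbounded [15]. Weak convergence without strong convergence is obtained in [1], [5], [8] by turning a vector slowly through infinitely many directions of an abstract Hilbert space. What is new in theorem (4.14) is that a smooth running cost in two state variables produces such a motion, and that it does so with uniformly bounded controls.

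We proceed from the general to the specific. Section 2 contains the basic estimate, Section 3 establishes the criterion (1.3), and Section 4 treats optimal control. Two auxiliary results are proved in the appendices.

## 2. An Abstract Estimate.

Let $\mathcal Z$ be a real Hilbert space with subspaces $D_0\subset D_1\subset\cdots$. Let $\phi:\mathcal Z\to\mathbb R$, $\phi_j:D_j\to\mathbb R$ and $h_j:D_j\to D_j$.

**2.1 Assumptions:** (i) $\phi$ is convex, $\nabla\phi$ is Lipschitz with constant $\Lambda>0$, and the set $\Delta$ of minimizers is nonempty. We write $\phi^*=\min\phi$.

(ii) There are numbers $\gamma_0\ge\gamma_1\ge\cdots>0$, and for each $R$ a number $K(R)>0$, such that for all $j$ and all $z\in D_j$ with $\|z\|\le R$,

$$2.2\qquad |\phi_j(z)-\phi(z)|\le K(R)\gamma_j,\qquad \|h_j(z)-\nabla\phi(z)\|\le K(R)\gamma_j .\qquad\square$$

The function $\phi_j$ need not be convex, and $h_j$ need not be its gradient.

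**2.3 Definition:** Let an integer $j_0\ge0$ and numbers $\varepsilon_j>0$, $j\ge j_0$, be given. A finite or infinite sequence $\{z_i\}$ is *admissible* if there are levels $j_0\le q(0)\le q(1)\le\cdots$ and step lengths $\lambda_i\in(0,1]$ such that $z_i\in D_{q(i)}$ and, with $v_i=h_{q(i)}(z_i)$,

$$2.4\qquad z_{i+1}=z_i-\lambda_iv_i,\qquad \phi_{q(i)}(z_i)-\phi_{q(i)}(z_{i+1})\ge\max\{\varepsilon_{q(i)},\tfrac12\lambda_i\|v_i\|^2\}.\qquad\square$$

Throughout, we write $d_i=\phi(z_i)-\phi^*$, $e_i=\|v_i-\nabla\phi(z_i)\|$, $T_i=\sum_{k<i}\lambda_k$, and

$$2.5\qquad \sigma=\sum_{j\ge j_0}\left(\gamma_j+\gamma_j^2/\varepsilon_j\right).$$

Expanding the square, and using convexity and $\lambda_i\le1$, we obtain for every $y\in\mathcal Z$

$$2.6\qquad \|z_{i+1}-y\|^2\le\|z_i-y\|^2-2\lambda_i(\phi(z_i)-\phi(y))+2\lambda_ie_i\|z_i-y\|+\lambda_i\|v_i\|^2 .$$

The next lemma rests on the following observation. However long a level lasts, the error can outweigh $d_i$ only during its last $O(\gamma_j/\varepsilon_j)$ steps.

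**2.7 Lemma:** Suppose that (2.1) holds, that $z_0,\dots,z_n$ is admissible, and that these points and $z^*\in\Delta$ have norm at most $R$. Let $K=K(R)$. Then, for every $c>0$,

$$2.8\qquad \sum_{i<n}\lambda_i\|v_i\|^2\le2d_0+4K\sigma,$$

$$2.9\qquad c\sum_{i<n}\lambda_i\gamma_{q(i)}\le\sum_{i<n}\lambda_id_i+\tfrac12(c+2K)^2\sigma,$$

$$2.10\qquad \|z_n-z^*\|^2+\sum_{i<n}\lambda_id_i\le\|z_0-z^*\|^2+2d_0+C_R\,\sigma,$$

where $C_R=4K+\frac12(4KR+2K)^2$.

**Proof:** The decreases of $\phi_j$ at level $j$ telescope. By (2.2), their sum exceeds the decrease of $\phi$ over that level by at most $2K\gamma_j$. Summing over the levels and using (2.4) gives (2.8).

Next, let $i<n$ and $j=q(i)$. Let $k\ge1$ be the number of indices in $\{i,\dots,n-1\}$ that have level $j$. By (2.2) and (2.4),

$$d_i\ge\phi(z_i)-\phi(z_{i+k})\ge k\varepsilon_j-2K\gamma_j .$$

Each value of $k$ occurs at most once in a level. Since $\lambda_i\le1$,

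$$\sum_{i<n,\ q(i)=j}\lambda_i(c\gamma_j-d_i)\le\sum_{k\ge1}\big((c+2K)\gamma_j-k\varepsilon_j\big)_+\le\frac{(c+2K)^2\gamma_j^2}{2\varepsilon_j}.$$

This proves (2.9). Finally, sum (2.6) with $y=z^*$, noting that $2e_i\|z_i-z^*\|\le4KR\gamma_{q(i)}$. Then (2.8), together with (2.9) for $c=4KR$, gives (2.10). $\square$

**2.11 Proposition:** Suppose that (2.1) holds, and fix $z^*\in\Delta$ and $r>0$. There are $\sigma_0>0$ and $C$, depending only on $z^*,r,\Lambda$ and $K(\cdot)$, with the following property. If $\sigma\le\sigma_0$, every admissible sequence with $\|z_0-z^*\|\le r$ satisfies

$$2.12\qquad \|z_n-z^*\|^2+\sum_{i<n}\lambda_id_i\le\|z_0-z^*\|^2+2d_0+1\quad\text{for all }n,$$

$$2.13\qquad \sum_i\lambda_ie_i\le C\sqrt\sigma,\qquad \sum_i\lambda_i\|v_i\|^2\le2d_0+C\sigma .$$

**Proof:** Since $d_0\le\Lambda r^2/2$, the right side of (2.12) is at most $b^2$, where $b=((1+\Lambda)r^2+1)^{1/2}$. Put

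$$R_1=\|z^*\|+b,\qquad R=R_1+\Lambda b+K(R_1),\qquad\sigma_0=\min\{1,1/C_R\}.$$

Suppose that $\|z_i-z^*\|\le b$ for all $i<n$. Then $\|v_{n-1}\|\le\Lambda b+K(R_1)$, so $\|z_n\|\le R$. Hence (2.10) applies and gives (2.12), and in particular $\|z_n-z^*\|\le b$. Thus (2.12) follows by induction. Now (2.13) follows from (2.9) with $c=\sigma^{-1/2}$, and from (2.8). $\square$

## 3. The Algorithm.

The following is algorithm (3.9) of [9], with its line search written as one step.

**3.1 Algorithm:** The data are $j_0\ge0$, $z_0\in D_{j_0}$, $\varepsilon>0$, $\alpha,\beta\in(0,1)$ and $\lambda_{\min}\in(0,1]$. Put $\varepsilon_j=\varepsilon\alpha^{j-j_0}$.

*Step 0:* Set $i=0$ and $j=j_0$.

*Step 1:* Compute $v=h_j(z_i)$.

*Step 2:* Try $\lambda=1$, and then $\lambda=\beta,\beta^2,\dots$ for as long as $\lambda\ge\varepsilon_j\lambda_{\min}$. Stop at the first $\lambda$ for which

$$3.2\qquad \phi_j(z_i)-\phi_j(z_i-\lambda v)\ge\tfrac12\lambda\|v\|^2 .$$

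*Step 3:* If such a $\lambda$ was found and the left side of (3.2) is at least $\varepsilon_j$, set $z_{i+1}=z_i-\lambda v$ and increase $i$ by one. Otherwise increase $j$ by one; we then say that the old level is *left at* $z_i$. Go to Step 1. $\square$

The resulting sequence, called a *run*, is admissible. A finite run is regarded as converging to its last element.

**3.3 Theorem:** Suppose that (2.1) and (1.3) hold. Then every bounded run converges weakly to some $\hat z\in\Delta$. Moreover, $\phi(z_i)\to\phi^*$, and $\|z_i-\hat z\|$ converges.

**Proof:** Since $\gamma_j\le\varepsilon_j+\gamma_j^2/\varepsilon_j$, we have $\sigma<\infty$. By lemma (2.7), both $\sum\lambda_ie_i$ and $\sum\lambda_i\|v_i\|^2$ are finite. Hence (2.6) shows that $\|z_i-y\|$ converges for every $y\in\Delta$.

Each $\phi_j$ is bounded below on bounded sets, so each level $j\ge j_0$ is left, say at $y_j$. We claim that $\nabla\phi(y_j)\to0$. Fix a power $\bar\lambda\le1$ of $\beta$ with $\bar\lambda\le1/(2\Lambda)$, and let $v=h_j(y_j)$. The points $y_j$ and $y_j-\bar\lambda v$ stay in a bounded set, so (2.1) gives

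$$\phi_j(y_j)-\phi_j(y_j-\bar\lambda v)\ge\tfrac34\bar\lambda\|v\|^2-O(\gamma_j).$$

Suppose that $\|\nabla\phi(y_j)\|$ is bounded away from zero along a subsequence. For large $j$ in this subsequence, $\bar\lambda$ satisfies (3.2) and exceeds $\varepsilon_j\lambda_{\min}$. Step 2 then returns some $\lambda\ge\bar\lambda$, with a decrease of at least $\bar\lambda\|v\|^2/2\ge\varepsilon_j$. This step is accepted, which contradicts the definition of $y_j$. The claim follows.

If the run is finite, $y_j$ is eventually its last element, which therefore lies in $\Delta$. Otherwise, convexity and boundedness give $\phi(y_j)\to\phi^*$. Every iterate $z$ produced at level $j+1$ satisfies $\phi(z)\le\phi(y_j)+O(\gamma_{j+1})$, so $\phi(z_i)\to\phi^*$. By weak lower semicontinuity, every weak cluster point lies in $\Delta$.

We finish with Opial's argument [10]. If $y$ and $y'$ are weak cluster points, then $\|z_i-y\|^2-\|z_i-y'\|^2$ converges. Hence so does $\langle z_i,y-y'\rangle$, and this forces $y=y'$. $\square$

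Condition (1.3) cannot be weakened, even when function values are exact.

**3.4 Theorem:** Fix $j_0,\varepsilon,\alpha,\beta,\lambda_{\min}$, and let $\gamma_j>0$ be nonincreasing with $\sum\gamma_j^2/\varepsilon_j=\infty$. There are a Hilbert space $\mathcal Z$, a convex quadratic $\phi$ and a point $z_0$ with the following property. With $D_j=\mathcal Z$ and $\phi_j=\phi$, each of the following occurs for some maps $h_j$ satisfying (2.1):

(a) $\|z_i\|\to\infty$;

(b) the run is bounded and its accumulation points form a circle.

**Proof:** Put $\gamma_j'=\min\{\gamma_j,\sqrt{\varepsilon_j}\}$ and $\delta_j=\gamma_j'/\sqrt{\varepsilon_j}$. Then $\gamma'_j$ is nonincreasing and $\sum\delta_j^2=\infty$. Hence there is a positive sequence $\rho\in\ell_2$ with $\sum\rho_j\delta_j=\infty$. Replacing $\rho_j$ by $\sum_{k\le j}\alpha^{(j-k)/4}\rho_k$ and rescaling, we may assume that $\rho_{j+1}\ge\alpha^{1/4}\rho_j$ and $\|\rho\|\le1$.

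Let $\mu_k=6\sqrt{\varepsilon_k}/\rho_k$. Then $\mu_{k+1}\le\alpha^{1/4}\mu_k$, so $\mu_k\le1/2$ for all $k$ from some $k_0\ge j_0$ on. On $\mathcal Z=\ell_2\times\mathbb R^2$, with coordinates $y=(y^k)_{k\ge k_0}$ and $\zeta$, define

$$\phi(y,\zeta)=\tfrac12\sum_{k\ge k_0}\mu_k(y^k)^2,\qquad h_j(y,\zeta)=\big((\mu_ky^k)_k,\ -\gamma_j'\,\omega(\zeta)\big).$$

For (a), take $\omega(\zeta)=(1,0)$. For (b), let $\omega$ be the rotation by a right angle. Start from $y^k=\rho_k$ and $\zeta=(1,0)$. In case (b), (2.4) gives

$$|\zeta_n|^2\le1+\sum_{i<n}\lambda_i\|v_i\|^2\le1+2\phi(z_0)\le2 .$$

So in both cases the error at level $j$ has norm at most $2\sqrt{\varepsilon_j}$ along the run. It is also orthogonal to $\nabla\phi$.

A step with $\lambda=1$ lowers $\phi$ by at least $\frac34\|\nabla\phi\|^2$. It is therefore accepted whenever $\|\nabla\phi\|\ge3\sqrt{\varepsilon_j}$. Put $\tau_k=1/(2\mu_k)$. If $T_i\le\tau_k$, then $y_i^k\ge\rho_k(1-\mu_kT_i)\ge\rho_k/2$, and so $\|\nabla\phi(z_i)\|\ge3\sqrt{\varepsilon_k}$. Thus level $k$ is not left while $T_i\le\tau_k$.

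Every level is left, because $\phi\ge0$. Consequently $T_i\to\infty$ and $y_i\to0$. Also $\gamma'_{q(i)}\ge\gamma_k'$ whenever $T_i\le\tau_k$, so

$$\sum_i\lambda_i\gamma'_{q(i)}\ge\sum_{k>k_0}\gamma_k'(\tau_k-\tau_{k-1})\ge\frac{1-\alpha^{1/4}}{12}\sum_{k>k_0}\delta_k\rho_k=\infty .$$

In case (a), this sum is the displacement of $\zeta$. In case (b), $|\zeta_i|$ increases to a finite limit, while $\zeta_i$ turns through the angles $\arctan(\lambda_i\gamma'_{q(i)})$. These angles tend to zero and have infinite sum. $\square$

## 4. An Application to Convex Optimal Control

We return to (1.1)-(1.2), with $\mathcal Z=L_2^m[0,1]$. We write $\|\cdot\|$ for the $L_2$ norm, $|\cdot|$ for the euclidean norm, and $u_i$ for the iterates.

**4.1 Assumptions:** (i) $A$ and $B$ are Lipschitz.

(ii) $g$ and $L(\cdot,\cdot,t)$ are convex and have Lipschitz gradients, uniformly in $t$.

(iii) For some $C$, all $\xi=(x,u)$ and all $t,t'$,

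$$|L(\xi,t)-L(\xi,t')|\le C(1+|\xi|^2)|t-t'|,\qquad|\nabla_\xi L(\xi,t)-\nabla_\xi L(\xi,t')|\le C(1+|\xi|)|t-t'| .$$

(iv) $\phi$ has a minimizer in $L_2^m[0,1]$. $\square$

The state depends affinely and continuously on $u$, so (2.1)(i) holds. The gradient is $\nabla\phi(u)=\nabla_uL+B^Tp$, where

$$4.2\qquad \dot p=-A^Tp-\nabla_xL,\qquad p(1)=\nabla g(x(1)).$$

**4.3 Definition:** Let $\eta=\eta_j=2^{-j}$ and $t_s=s\eta$. Let $D_j$ consist of the controls that are constant on each cell $[t_s,t_{s+1})$. An *integration formula* for $\dot y=G(y,t)$ on a cell is either exact integration or an explicit Runge-Kutta step

$$y\mapsto y\pm\eta\sum_lb_lk_l,\qquad k_l=G\Big(y\pm\eta\sum_{r<l}a_{lr}k_r,\ t_s+c_l\eta\Big),$$

with fixed coefficients satisfying $\sum b_l=1$ and $0\le c_l\le1$. The sign gives the direction of integration.

For $u\in D_j$, integrate the state and the running cost forwards by one formula, and add the terminal cost. This gives $\phi_j(u)$. Then integrate (1.2) and (4.2) backwards from the computed terminal state, by the same or another formula, obtaining $x_s$ and $p_s$ at the times $t_s$. Set

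$$4.4\qquad h_j(u)(t)=\nabla_uL(x_{s+1},u(t_s),t_s)+B(t_s)^Tp_{s+1},\qquad t\in[t_s,t_{s+1}).\qquad\square$$

With these choices, (3.1) is algorithm (4.38) of [9], the running cost being carried as an extra state. The next lemma is proved in Appendix A.

**4.5 Lemma:** Under (4.1), assumption (2.1)(ii) holds with $\gamma_j=2^{-j}$. Also, $\max_s|p_s-p(t_s)|\le K(R)2^{-j}$ for $u\in D_j$ with $\|u\|\le R$. $\square$

**4.6 Theorem:** Suppose that (4.1) holds and that $\alpha>1/4$. Then every run bounded in $L_2$ converges weakly to an optimal control. The costs converge to the optimal value, and the trajectories converge uniformly. For given $\varepsilon$, $\alpha$ and $u_0\in\bigcup_jD_j$, the run is bounded for all sufficiently large $j_0$.

**Proof:** Here

$$\sigma=2^{1-j_0}+\frac{4^{-j_0}}{\varepsilon}\cdot\frac{4\alpha}{4\alpha-1},$$

which is finite and tends to zero as $j_0\to\infty$. Apply theorem (3.3) and proposition (2.11). The trajectories converge uniformly because the affine map $u\mapsto x$ is compact from $L_2$ into the continuous functions. $\square$

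We now show that the threshold is exact.

**4.7 Theorem:** Let $w(t)=\exp(-t^{-3})$, with $w(0)=0$, and consider the scalar problem

$$4.8\qquad \min\int_0^1\Big[\tfrac12w(t)u^2+x-(1-t)u\Big]dt,\qquad\dot x=u,\quad x(0)=0 .$$

This problem satisfies (4.1), and its only solution is $u=0$. Let $\alpha\le1/4$ and $u_0\equiv1$. Then $\|u_i\|\to\infty$, for all $j_0,\varepsilon,\beta,\lambda_{\min}$ and all integration formulas.

**Proof:** Since $\int x=\int(1-t)u$, we have $\phi(u)=\frac12\int wu^2$, and the first assertion follows. Below, $c$ and $C$ denote positive constants that may depend on the parameters and the formulas, but not on $i$ or $j$.

Every formula gives exact values of $x$ and of $p=1-t$ at the mesh points. Let $w_j$ be the step function equal to $w(t_s)$ on $[t_s,t_{s+1})$, so that $0\le w_j\le w\le1/2$. Using $\eta\sum_{s<2^j}x(t_s)=\eta\sum_{s<2^j}(1-t_{s+1})u(t_s)$, we find

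$$4.9\qquad h_j(u)=w_ju-\eta_j,\qquad\phi_j(u)=\tfrac12\int\bar w_ju^2-\vartheta\eta_j\int u .$$

Here $\bar w_j=\sum_lb_lw(t_s+c_l\eta_j)$ on each cell, and $\vartheta=1-\sum_lb_l(c_l+\sum_ra_{lr})$. For exact integration, $\bar w_j$ is the cell average of $w$ and $\vartheta=0$. In all cases $|\bar w_j-w_j|\le C\eta_j$.

The iteration is $u_{i+1}=(1-\lambda_iw_{q(i)})u_i+\lambda_i\eta_{q(i)}$. Put $m_i=1+\sum_{k<i}\lambda_k\eta_{q(k)}$. Any product of distinct factors $1-\lambda_kw_{q(k)}$ with $k<i$ lies between $(1-T_iw)_+$ and $1$. Hence

$$4.10\qquad m_i(1-T_iw(t))_+\le u_i(t)\le m_i .$$

Let $v=h_j(u_i)$, where $j$ is the current level. Then $|v|\le m_i$, and (4.9) gives

$$\phi_j(u_i)-\phi_j(u_i-v)=\langle\bar w_ju_i-\vartheta\eta_j,v\rangle-\tfrac12\int\bar w_jv^2\ge\tfrac34\|v\|^2-C\eta_jm_i\|v\| .$$

Because $\alpha\le1/4$, we have $\varepsilon_j\le\varepsilon4^{j_0}\eta_j^2$. The step $\lambda=1$ is therefore accepted whenever $\|v\|$ exceeds a sufficiently large constant times $\eta_jm_i$. Since $\|v-wu_i\|\le C\eta_jm_i$, level $j$ can be left at $u_i$ only if $\|wu_i\|\le C\eta_jm_i$.

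Now let $T\ge\max\{2,T_i\}$. The interval $[(\ln4T)^{-1/3},(\ln2T)^{-1/3}]$ has length at least $c(\ln T)^{-4/3}$. On it, $1/(4T)\le w\le1/(2T)$, so $wu_i\ge m_i/(8T)$ by (4.10). Consequently, if level $j$ is left at $u_i$, then

$$4.11\qquad \eta_j\ge\frac{c}{T(\ln T)^{2/3}}\qquad\text{for all }T\ge\max\{2,T_i\}.$$

If every level is left, (4.11) forces $T_i\to\infty$. If some level $j$ is never left, the algorithm takes infinitely many steps with $\lambda_i\ge\min\{1,\varepsilon_j\lambda_{\min}\}$, and again $T_i\to\infty$.

Let $T\ge2$ and $T_i\le T<T_{i+1}$. Either $q(i)=j_0$, or level $q(i)-1$ was left at an iterate of index at most $i$. In both cases $\eta_{q(i)}\ge cT^{-1}(\ln T)^{-2/3}$. Integrating in $T$, we get $m_n\ge c(\ln T_n)^{1/3}$ for large $n$. By (4.10), $u_n\ge m_n/2$ on $[0,(\ln2T_n)^{-1/3}]$. Therefore $\|u_n\|\ge c(\ln T_n)^{1/6}\to\infty$. $\square$

**4.12 Remark:** The condition on $j_0$ in theorem (4.6) cannot be dropped. Take $w=0$ in (4.8) and use Euler's formula, for which $\vartheta=1$. Each step then adds $\eta_j$ to $u$ and lowers $\phi_j$ by $\eta_j^2$. If $\varepsilon\le4^{-j_0}$, the mesh is never refined and the run is unbounded, whatever $\alpha$ is. $\square$

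Formula (4.4) is only of first order, so one might hope to lower the threshold by improving it. Under (4.1), even the exact gradient on $D_j$ does not lower it. Let $P_j$ denote the orthogonal projection onto $D_j$.

**4.13 Proposition:** Suppose that the algorithm uses $\phi_j=\phi$ and $h_j=P_j\nabla\phi$. Then theorem (4.6) remains true. There is a scalar problem satisfying (4.1), with $L$ continuously differentiable, on which every run with $\alpha<1/4$ is unbounded.

**Proof:** The first assertion holds because $P_j\nabla\phi$ is at least as close to $\nabla\phi$ as (4.4) is.

Choose a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi=1/2$. For $k\ge1$, let $I_k=[2^{-k},2^{1-k})$. On each cell $[t_s,t_s+\eta)\subset I_k$ of level $k^2$, put

$$w(t)=2^{-5k}\eta\,\psi\big(4^k(t-t_s)/\eta\big),\qquad L=\tfrac12w(t)(u-2^k)^2 .$$

Set $L=0$ at $t=0$ and $t=1$, and take $g=0$ and $\dot x=u$. The coefficients of $L$ vanish near the ends of $I_k$, and they and their derivatives are $O(2^{-k})$ on $I_k$. Thus $L$ is continuously differentiable and (4.1)(i)-(iii) hold. The control equal to $2^k$ on $I_k\cap\{w>0\}$, and to zero elsewhere, has zero cost and norm at most one. So (4.1)(iv) holds too.

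Since $w\le1$, the step $\lambda=1$ always satisfies (3.2). Since $\phi\ge0$, every level $j\ge j_0$ is left, necessarily at an iterate $u$ with $\|h_j(u)\|^2<2\varepsilon_j$. For $j=k^2$, we have $h_j(u)=2^{-k^2-7k-1}(u-2^k)$ on $I_k$. Hence

$$\|u-2^k\|_{L_2(I_k)}\le2^{k^2+7k+1}\sqrt{2\varepsilon_{k^2}},$$

which tends to zero because $2\sqrt\alpha<1$. These iterates therefore have norm at least $2^{k/2}-o(1)$. $\square$

Finally, we return to the approximations (4.3) and show that theorem (4.6) cannot assert strong convergence.

**4.14 Theorem:** There are a problem satisfying (4.1), with $\dot x=u\in\mathbb R^2$, $x(0)=0$, $g=0$ and $L\in C^\infty$, and a control $u_0\in D_1$, with the following property. For any $\alpha>1/4$, any $\varepsilon,\beta,\lambda_{\min}$, any integration formulas, and all sufficiently large $j_0$, the run is infinite, is bounded in $L_\infty$, and has no accumulation point in $L_2$.

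**Proof:** Let the controls $y_k$, the constraint sets $\mathcal C_k$ and the numbers $\delta_k$ be as in lemma (B.1), and put $u_0=y_0$. We penalize the constraints with rapidly decreasing weights, so that the run passes near each $y_k$ in turn.

*The cost.* Choose a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\chi'=1$ on $[1,\infty)$. Define

$$L_k(x,t)=\sum_{(\tau,\nu)\in\mathcal C_k}\chi(\tau-t)\,\chi\big(\langle\nu,x\rangle-2(\tau-t)\big),\qquad\psi_k(u)=\int_0^1L_k(x(t),t)\,dt .$$

If $\psi_k(u)=0$, then $u$ satisfies $\mathcal C_k$: let $t\uparrow\tau$, or use $x(0)=0$ when $\tau=0$. Conversely, the trajectories of the $y_l$ are 2-Lipschitz, so $\psi_k(y_l)=0$ for $l\ge k$.

Both $\psi_k(u)$ and the affine function $\|u-y_{k+1}\|^2-\|u-y_k\|^2$ are weakly sequentially continuous. By (B.1)(c) and weak compactness, there is a $\kappa_k\in(0,1]$ such that $\|u-y_k\|\le1$ and $\psi_k(u)\le\kappa_k$ imply

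$$4.15\qquad \|u-y_{k+1}\|^2\le\|u-y_k\|^2+\delta_k+2^{-k}/100 .$$

We choose weights $w_k\in(0,1]$ and times $s_k$ recursively. Take $w_k$ so small that the derivatives of $w_kL_k$ of orders $0,\dots,k+2$ have norm at most $2^{-k-2}(1+|x|)$, and at most $2^{-k-2}$ when they involve a differentiation in $x$. Put $s_0=1$. For $k\ge1$, require also that

$$s_{k-1}w_k\psi_k(y_l)\le2^{-k}/200\qquad\text{for all }l<k,$$

and then put $s_k=s_{k-1}+3/(w_k\kappa_k)$. Let

$$L(x,u,t)=\sum_{l=1}^2\big[\chi(u^l-1)+\chi(-u^l-1)\big]+\sum_{k\ge0}w_kL_k(x,t).$$

Then $L\in C^\infty$, $|\nabla_xL|\le1/2$, and (4.1) holds with $\phi^*=\phi(0)=0$. The first sum vanishes along every $y_k$, so

$$4.16\qquad s_k\phi(y_k)=s_k\sum_{l>k}w_l\psi_l(y_k)\le2^{-k}/200 .$$

*Uniform boundedness.* For large $j_0$, proposition (2.11) applies with $z^*=0$, and the right side of (2.12) is at most $3$. Since $|p|\le1/2$, lemma (4.5) gives $|p_s|\le1$ along the run when $j_0$ is large. Hence each component of $h_j(u_i)$ has modulus at most $2$. It is nonnegative where the same component of $u_i$ is at least $2$, and nonpositive where that component is at most $-2$. By induction, both components of $u_i$ stay in $[-4,4]$.

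*The run follows the $y_k$.* Let $\hat u$ be the weak limit given by theorem (3.3). Put $U(T)=u_i$ for $T_i\le T<T_{i+1}$. If $T_\infty=\sum\lambda_i$ is finite, then $\sum\lambda_i\|v_i\|<\infty$ by (2.13), so the run converges strongly to $\hat u$. In that case put $U(T)=\hat u$ for $T\ge T_\infty$.

By (2.12), $\int_0^\infty\phi(U(T))\,dT\le3$. So for each $k\ge1$ there is an $r_k\in[s_{k-1},s_k]$ with $\phi(U(r_k))\le w_k\kappa_k$, and hence with $\psi_k(U(r_k))\le\kappa_k$. The latter inequality also holds for $k=0$, with $r_0=0$.

Let $a_k=\|U(r_k)-y_k\|^2$, so that $a_0=0$. Suppose that $a_k\le1$. Apply (4.15) to $U(r_k)$, and then sum (2.6), with $y=y_{k+1}$, over the steps leading from $U(r_k)$ to $U(r_{k+1})$. This gives

$$a_{k+1}\le a_k+\delta_k+2^{-k}/100+2s_{k+1}\phi(y_{k+1})+E_k,$$

where $E_k$ is the sum of the last two terms of (2.6) over those steps. By (2.13) and (4.16),

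$$\sum_kE_k\le2\phi(u_0)+O(\sqrt\sigma)\le2/100$$

for large $j_0$. The four increments therefore have total sum at most $6/100$. By induction, $\|U(r_k)-y_k\|\le1/4$ for all $k$.

Suppose now that the run is finite or has an $L_2$ accumulation point. Since $\|u_i-\hat u\|$ converges, the whole run then converges strongly to $\hat u$. As $r_k\to\infty$, we get $\limsup\|y_k-\hat u\|\le1/4$. But along the subsequence in (B.1)(d), $\liminf\|y_k-\hat u\|\ge1/2$. This is a contradiction. $\square$

**4.17 Remark:** The same proof applies to the exact gradient method with a constant step $0<\lambda\le\min\{1,1/\Lambda\}$. For that method $e_i=0$, (2.12) and (2.13) hold with $\sigma=0$, and the iterates converge weakly by the argument of theorem (3.3). So the loss of strong convergence is not caused by discretization. $\square$

## Appendix A: Integration Errors for Controls Bounded in $L_2$

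**Proof of lemma (4.5):** Let $u\in D_j$ with $\|u\|\le R$, and put $m_s=1+|u(t_s)|$. Then

$$\text{A.1}\qquad \sum_s\eta m_s\le1+R,\qquad\sum_s\eta m_s^2\le(1+R)^2 .$$

Below, $C$ depends only on $R$, the problem and the formulas.

The pair $y=(x,p)$ solves $\dot y=G(y,u,t)$, where $G$ is Lipschitz in $y$, uniformly in $u$ and $t$. Both $|G|$ and the Lipschitz constant of $G$ in $t$ are at most $C(1+|y|+|u|)$. By Gronwall's inequality, applied first to $x$ and then to $p$, we have $|y(t)|\le C$. Hence $y$ varies by at most $C\eta m_s$ on the $s$-th cell.

Start a Runge-Kutta step from the exact solution at either end of this cell. Since $\eta m_s\le1+R$, induction over the stages shows that each stage point is within $C\eta m_s$ of $y(t)$, for all $t$ in the cell. So each $k_l$ is within $C\eta m_s$ of $\dot y(t)$. As $\sum b_l=1$, the local error is at most $C\eta^2m_s$. The same holds for the state equation alone.

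The step map has Lipschitz constant at most $1+C\eta$. By (A.1), the forward errors at the mesh points are at most $C\eta$. The terminal data for the backward pass are then accurate to $C\eta$, and so are all the $x_s$ and $p_s$.

The computed stage states on the $s$-th cell are thus bounded and lie within $C\eta m_s$ of $x(t)$. In that region, $L$ has Lipschitz constants $Cm_s$ in $x$ and $Cm_s^2$ in $t$. The error in the running cost on the cell is therefore at most $C\eta^2m_s^2$. The error in the terminal cost is at most $C\eta$. Finally, (4.4) gives $|h_j(u)(t)-\nabla\phi(u)(t)|\le C\eta m_s$ on the cell. Summing with the help of (A.1) yields (2.2). For exact integration, the local errors are zero and the same argument applies. $\square$

## Appendix B: A Sequence of Increasingly Fine Zigzags

In this appendix $\dot x=u\in\mathbb R^2$ and $x(0)=0$. A *constraint* is a pair $(\tau,\nu)$, with $\tau\in[0,1]$ and $\nu$ a unit vector. A control *satisfies* it if $\langle\nu,x(\tau)\rangle\le0$.

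**B.1 Lemma:** There are controls $y_0,y_1,\dots$, with $y_0\in D_1$ and $\|y_0\|=1$, finite sets of constraints $\mathcal C_k$, and numbers $\delta_k\ge0$ with $\sum\delta_k\le1/100$, such that:

(a) both components of every $y_k$ take values in $[-1,1]$;

(b) $y_l$ satisfies $\mathcal C_k$ whenever $l\ge k$;

(c) if $u$ satisfies $\mathcal C_k$ and $\|u-y_k\|\le1$, then $\|u-y_{k+1}\|^2\le\|u-y_k\|^2+\delta_k$;

(d) a subsequence of $\{y_k\}$ tends weakly to zero and has norms at least $1/2$.

**Proof:** We describe each control by its trajectory. Thus inner products and norms of trajectories below are those of their derivatives in $L_2$. The idea is to rotate a zigzag in one state coordinate, layer by layer, into a much finer zigzag in the other.

Let $\mathbf e_n$ and $x^n$ denote the basis vectors and coordinates of $\mathbb R^2$, with $n$ read modulo 2. Choose positive integers $M_n$ and $N_n$ such that

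$$\text{B.2}\qquad \sum_{n\ge0}\Big(\frac{\pi^2M_n}{2N_n}+\frac3{\sqrt{2M_n+1}}\Big)\le\frac1{100}.$$

*The intervals.* We define families $\mathcal I_n$ of disjoint open intervals of common length $\ell_n$, beginning with $\mathcal I_0=\{(0,1)\}$. Given $\mathcal I_n$, write $M=M_n$ and $\ell=\ell_{n+1}=\ell_n/(2M+1)$, and put

$$Q_m=\{a+m\ell,\ b-m\ell:\ (a,b)\in\mathcal I_n\},\qquad0\le m\le M .$$

Let $\mathcal I_{n+1}$ consist of the intervals of length $\ell$ centered at the points of $Q_1\cup\dots\cup Q_M$.

Let $O_n$ be the union of the intervals in $\mathcal I_n$. These sets decrease, and their measures satisfy $|O_{n+1}|=(1-(2M_n+1)^{-1})|O_n|$. Since $2M_n+1$ is odd, the center of an interval of $\mathcal I_n$ does not belong to $O_{n+1}$. Applying this at index $n+1$, we see that

$$\text{B.3}\qquad Q_m\cap O_{n+2}=\emptyset\quad(0\le m\le M),\qquad(Q_m\pm\ell/2)\cap O_{n+1}=\emptyset\quad(1\le m\le M).$$

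*The arcs.* Let $\xi_n(t)$ be the distance from $t$ to the complement of $O_n$. For $1\le m\le M$, put

$$E_m=\min\{(\xi_n-(m-1)\ell)_+,\ \ell\},\qquad F_m(t)=\sum_{\tau\in Q_m}(\ell/2-|t-\tau|)_+ .$$

Each of these functions has slope $\pm1$ on a set of measure $\ell\cdot\#Q_m\le1$, and slope zero elsewhere. Also, $\sum_mF_m=\xi_{n+1}$. For $0\le\theta\le\pi/2$, define

$$X_{n,m}(\theta)=\big[(\xi_n-m\ell)_++\cos\theta\,E_m\big]\mathbf e_n+\big[F_1+\dots+F_{m-1}+\sin\theta\,F_m\big]\mathbf e_{n+1}.$$

Within each bracket, the derivatives of the terms have disjoint supports up to null sets. So both components have slopes in $[-1,1]$.

We have $X_{n,1}(0)=\xi_n\mathbf e_n$, and $X_{n,m}(\pi/2)=X_{n,m+1}(0)$ for $m<M$. Furthermore,

$$\text{B.4}\qquad \|X_{n,M}(\pi/2)-X_{n+1,1}(0)\|=\|(\xi_n-M\ell)_+\|\le(2M+1)^{-1/2}.$$

List the points $X_{n,m}(\theta)$, for $\theta=r\pi/(2N_n)$ with $0\le r\le N_n$, in lexicographic order of $(n,m,r)$. Call them $Y_0,Y_1,\dots$, and let $y_k=\dot Y_k$. Then $y_0\in D_1$, $\|y_0\|=1$, and (a) holds. The trajectories $\xi_n\mathbf e_n$ tend uniformly to zero, and their squared norms $|O_n|$ lie in $[0.99,1]$ by (B.2). This proves (d).

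*The constraints.* For $Y_k=X_{n,m}(\theta)$, let $\mathcal C_k$ express the conditions

$$\text{B.5}\qquad x^n=0\ \text{ on }Q_{m-1},\qquad x^{n+1}=0\ \text{ on }Q_m\pm\ell/2,$$

$$\text{B.6}\qquad 2\cos\theta\;x^{n+1}(\tau)-\sin\theta\;x^n(\tau)\ge0\qquad(\tau\in Q_m),$$

each equality being written as two inequalities. We verify (b) in three cases.

1. A point $X_{n,m}(\theta')$ with $\theta'\ge\theta$ satisfies (B.5), and for it the left side of (B.6) equals $\ell\sin(\theta'-\theta)\ge0$.
2. On the later arcs with the same $n$, the component $x^n$ vanishes on $Q_{m-1}\cup Q_m$. The component $x^{n+1}$ is nonnegative and vanishes on $Q_m\pm\ell/2$.
3. On the arcs with first index greater than $n$, the component $x^n$ vanishes outside $O_{n+2}$. The component $x^{n+1}$ is nonnegative and vanishes outside $O_{n+1}$. Now use (B.3).

*Proof of (c).* Let $Y_k=X_{n,m}(\theta)$, and let

$$V=-\sin\theta\,E_m\mathbf e_n+\cos\theta\,F_m\mathbf e_{n+1}$$

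be the tangent to the arc at this point. If $x$ satisfies (B.5), direct integration gives

$$\langle x,E_m\mathbf e_n\rangle=\sum_{\tau\in Q_m}x^n(\tau),\qquad\langle x,F_m\mathbf e_{n+1}\rangle=2\sum_{\tau\in Q_m}x^{n+1}(\tau).$$

Hence (B.6) implies $\langle x,V\rangle\ge0$, with equality for $x=Y_k$.

Now let $x$ satisfy $\mathcal C_k$, with $\|x-Y_k\|\le1$. Suppose first that $\theta<\pi/2$, and put $\theta_n=\pi/(2N_n)$. The first two derivatives of the arc have norm at most one. Thus $\|Y_{k+1}-Y_k\|\le\theta_n$ and $\|Y_{k+1}-Y_k-\theta_nV\|\le\theta_n^2/2$. It follows that

$$\|x-Y_{k+1}\|^2-\|x-Y_k\|^2=-2\langle x-Y_k,Y_{k+1}-Y_k\rangle+\|Y_{k+1}-Y_k\|^2\le2\theta_n^2,$$

and we take $\delta_k=2\theta_n^2$.

If $\theta=\pi/2$ and $m<M$, then $Y_{k+1}=Y_k$, and we take $\delta_k=0$. If $\theta=\pi/2$ and $m=M$, then (B.4) allows $\delta_k=3(2M+1)^{-1/2}$. The sum of all the $\delta_k$ is the left side of (B.2). $\square$

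## Conclusion

The factor $\alpha$ plays no part in the accumulation point theorem of [9], yet it decides whether convergence can be guaranteed on the convex problems (4.1). Weak convergence from every sufficiently fine initial mesh holds on the whole class exactly when $\alpha>1/4$. In other words, the tolerance must shrink more slowly than the square of the mesh size. Working longer on each mesh destroys the guarantee, and integration formulas of higher order do not restore it. No value of $\alpha$ guarantees strong convergence.

These are worst-case statements, and the growth proved in theorem (4.7) is slow. For the variant with exact projected gradients in proposition (4.13), we have not settled the single value $\alpha=1/4$.
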